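# Rounds Versus Votes in Active Learning for $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote over $k$ noisy labels is unreliable wherever the conditional probability is within $1/\sqrt k$ of $1/2$. Rittler and Chaudhuri, who introduced a two-stage active learner for $k$-nearest neighbors, suggested that active sampling cannot remove this source of error. We determine how much of it $r$ rounds of sampling can remove, when every queried point stays in the training set with its observed label. In Euclidean space, the best asymptotic risk is given exactly by the value of a finite coin-tossing game. For $k=1$ this also holds in general metric spaces without distance ties, and a second round lowers the Cover–Hart factor from $2$ to exactly $9/8$. For large $k$, the value of the game is asymptotically a Poisson tail. Uniformly in $k$ and $r$, the worst-case excess risk is $k^{-1/2}\big(\Theta(1/r+1/\sqrt k)\big)^r$. So the $1/\sqrt k$ term is necessary for any bounded number of rounds, but not in general. With enough rounds, even the unedited 1-nearest neighbor rule attains the minimax active learning rate up to logarithmic factors, and we find the number of rounds this takes up to a constant.

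## 1 Introduction

An active learner uses the labels it has seen to decide which labels to request next. For nearest neighbor classification, the usual purpose of doing so is to make the vote more local where the problem is hard. Rittler and Chaudhuri (2023) carry this out with two rounds of sampling. Under smoothness of $\eta(x)=\mathbb P(Y=1\mid X=x)$ and a margin condition with exponent $\beta$, they bound the disagreement of their classifier with the Bayes classifier by
$$
\tilde O\Big(\big(k^{-1/2}+\text{a locality term}\big)^\beta\Big).
$$
Their second round shrinks the locality term and leaves $k^{-1/2}$ as it is. In their discussion of optimality, they suggest that this term is unavoidable for a voting classifier, however it is trained.

The evidence for this suggestion comes from passive sampling, where the labels of the $k$ voters are conditionally independent. An active learner can break this independence without discarding anything, because a new query can push an old point out of the vote. Its power is limited: voters leave in order of decreasing distance, and each replacement arrives with a fresh noisy label. We ask:

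> How accurate can the plain $k$-NN vote, taken over all queried points, be made with $r$ rounds of sampling?

We show that the answer is governed by a game on words of $k$ coin tosses, whose value we denote by $V_{k,r}$. Let $q=\min(\eta,1-\eta)$ and let $R^*$ be the Bayes risk. Among $r$-round strategies whose votes become local, the best asymptotic risk in $\mathbb R^d$ is
$$
R^*+\mathbb E\big[(1-2q(X))\,V_{k,r}(q(X))\big],
$$
and no metric space admits a smaller value (Theorem 1). For $k=1$ we have $V_{1,r}(q)=q^r$. A simple algorithm attains this in every separable metric space without distance ties (Theorem 2). The factor $2$ of Cover and Hart (1967) is thus the first term of a sequence of sharp constants $2,\ 9/8,\ 28/27,\dots$

We then analyze the game. For large $k$, if a passive vote is correct with probability $m$, the best $r$-round vote is correct with probability
$$
m\sum_{j<r}\frac{(\ln(1/m))^j}{j!}+o(1)
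$$
(Theorem 3). For all $k$ and $r$, its error probability near the decision boundary is $\big(\Theta(1/r+1/\sqrt k)\big)^r$ (Theorem 4).

Finally, we turn to rates under smoothness and margin conditions (Theorem 5). With a bounded number of rounds, a disagreement of order $k^{-\beta/2}$ is unavoidable, even with unlimited labels and full knowledge of the distribution. With more rounds the obstruction disappears. For any $k$ polynomially smaller than the conventional choice, reaching the minimax active rate for $n$ labels, up to logarithmic factors, takes
$$
\Theta\left(\frac{\log n}{\log(1+\min\{k,\log n\})}\right)\ \text{rounds.}
$$

## 2 Related Work

The asymptotic risk of passive $k$-NN, which is our case $r=1$, is classical (Cover and Hart, 1967; Devroye et al., 1996, Chapter 5). Chaudhuri and Dasgupta (2014) give finite sample bounds in metric spaces, including the passive lower bound behind the suggestion of Rittler and Chaudhuri.

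That label-dependent sampling can bias a nearest neighbor vote is known from work on consistency (Dasgupta, 2012; Goetz and Tewari, 2019; Bhattacharjee et al., 2025), where it is a hazard to be guarded against. The closest result to ours is due to Goetz and Tewari. On the unit interval with constant $\eta$, their fully sequential adversary surrounds each correctly labeled point with further queries until 1-NN predicts the wrong class nearly everywhere. They extend this to a growing sequence $k_n$. We borrow their idea of screening a point by its neighbors and use it in the learner's favor. To our knowledge, the optimal extent of this effect and its dependence on the number of rounds have not been studied.

The 1-NN rule can be made consistent by compressing and relabeling the sample (Kontorovich and Weiss, 2015; Hanneke et al., 2021). The active learners of Kontorovich et al. (2016) and Njike and Siebert (2020) also predict from an edited sample. We allow no editing.

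Minsker (2012) and Locatelli et al. (2017) establish the minimax rate of non-parametric active learning, up to logarithmic factors, for unrestricted classifiers. The first phase of our finite sample algorithm is a version of their dyadic refinement.

One of our policies for the game restarts a random walk from its most promising point. This is reminiscent of adaptive multilevel splitting in rare event simulation, where a Poisson law arises for a similar reason (Guyader et al., 2011). Our game also allows new tosses to be interleaved with old ones, and our lower bounds cover such moves.

## 3 Preliminaries

### 3.1 Setting

Instances lie in a separable metric space $(\mathcal X,\rho)$ and have a Borel distribution $\mu$ with full support. The *Euclidean case* is the one where $\mu$ has a Lebesgue density on $\mathbb R^d$, $\mathcal X$ is its support, and $\rho$ is the Euclidean distance. We write $B(x,s)$ and $B^o(x,s)$ for closed and open balls.

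Labels lie in $\{0,1\}$, the Bayes classifier is $g^*=\mathbf 1\{\eta\ge1/2\}$, and $q(x)=\min\{\eta(x),1-\eta(x)\}$. The risk $R(g)=\mathbb P(g(X)\ne Y)$ satisfies
$$
R(g)-R^*=\mathbb E\big[(1-2q(X))\mathbf 1\{g(X)\ne g^*(X)\}\big].\tag{1}
$$

An *$r$-round strategy* names a finite list of regions of positive mass in each round. For each region it receives an independent draw from $\mu$ conditioned on that region, together with its label. The list may depend on earlier rounds and on private randomness. Unlabeled data are free, so we also let it depend on $\mu$. Our lower bounds hold even for strategies that know $\eta$ and choose their points in $\mathcal X$ exactly.

Throughout, $k$ is odd and at least $k$ points are labeled. The classifier $\hat g$ is the majority vote of the $k$ nearest among **all** labeled points, with their observed labels. Distance ties are broken by independent uniform priorities, attached to points before they are labeled. We write $X_{(k)}(x)$ for the $k$th nearest labeled point to $x$.

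**Definition 1.** A sequence of strategies is *local* if $\rho(X,X_{(k)}(X))\to0$ in probability for an independent $X\sim\mu$.

For fixed $k$, any sequence that labels a growing i.i.d. sample is local, whatever else it does.

### 3.2 The Voting Game

Fix a test point. List its $k$ neighbors from nearest to farthest, writing $+1$ for a correct vote and $-1$ for an incorrect one. A round of sampling inserts fresh letters into this word and pushes as many old letters off its end.

**Definition 2.** The *voting game* with noise $q\in[0,1/2]$ is played on words $w\in\{-1,+1\}^k$, starting from $(-1,\dots,-1)$. A *move* selects a number $N\in\{0,\dots,k\}$ and $N$ of the $k$ positions.

- The selected positions receive independent fresh letters, each equal to $-1$ with probability $q$.
- The other positions receive $w_1,\dots,w_{k-N}$, in order.

A word *wins* if its sum is positive and *loses* otherwise. The value $V_{k,r}(q)$ is the least probability, over adaptive policies, that the word loses after $r$ moves.

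The value can be computed by backward induction. With one move it is $1-m_k(q)$, where
$$
m_k(q):=\mathbb P(\mathrm{Bin}(k,q)<k/2)
$$
is the probability that a passive vote is correct. Redrawing the whole word until it wins gives $(1-m_k(q))^r$. This is optimal for $k=1$, so $V_{1,r}(q)=q^r$. For larger $k$ it pays to keep a favorable prefix. For example, $V_{3,2}(1/2)=7/32$.

## 4 Active Algorithms

### 4.1 One Neighbor in a Metric Space

Our first algorithm begins with a passive round, and then rejection samples from a single region in each later round. That region consists of small balls around the points whose labels appear to be wrong.

**Algorithm 1** (input: $n$, $r$).

1. Label $n$ i.i.d. points from $\mu$. Give each a *target*, the majority label among its $\lceil\sqrt n\rceil$ nearest sample points.
2. In each of rounds $2,\dots,r$, let $H$ be the set of labeled points whose label differs from their target. If $H$ is nonempty:
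   - Choose $0<\delta\le1/n$ so that, with probability at least $1-1/n$, the two smallest distances from $X\sim\mu$ to the labeled points differ by more than $\delta$.
   - Label $m$ points drawn from $\bigcup_{w\in H}B(w,\delta)$. Take $m$ so large that the following event has probability at most $1/n$: the current nearest neighbor of $X$ lies in $H$, and no new point is strictly closer to $X$.
   - Give each new point the target of its nearest point in $H$.

The choices of $\delta$ and $m$ do not require knowledge of $\eta$. Targets guide the sampling and are never used for prediction.

### 4.2 Playing the Game in Euclidean Space

For $k>1$ we need to control the order in which a test point sees its neighbors. We do this by placing queries along very short segments in the first coordinate direction $e_1$. Call $c\in\mathcal X$ a *site* if it is an accumulation point of $\mathcal X\cap(c+\mathbb Re_1)$.

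**Lemma 1.** *In the Euclidean case, $\mu$-almost every point is a site. Let $\mathcal C$ be a finite set of sites, $M\in\mathbb N$ and $\delta>0$. There are a set $G$ with $\mu(G)\ge1-\delta$ and regions $A_{c,j}\subseteq B(c,\delta)$ of positive mass, for $c\in\mathcal C$ and $-M\le j\le M$, such that for every $x\in G$:*

1. *The distances from $x$ to the sites in $\mathcal C$ are distinct. If $c$ is closer to $x$ than $c'$ is, then all points in regions of $c$ are closer to $x$ than all points in regions of $c'$.*
2. *For each $c$, the regions $A_{c,j}$ are strictly ordered by distance from $x$, either increasingly or decreasingly in $j$.*

We take $M=2^{rk}$. We call $A_{c,0}$ the *core* of $c$. The regions with $j>0$ and those with $j<0$ form its two *stacks*, and the points of a stack are ranked by decreasing $|j|$. Up to $rk$ points can be inserted into a stack at any desired ranks: give each the index midway between those of its intended neighbors, using $0$ and $\pm M$ as endpoints.

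**Algorithm 2** (input: a set of sites in use, each with a target label and a noise level). In each stack of each site, play $r$ moves of the optimal policy for the given noise level, one move per round.

- The current word is read from the top $k$ points of the stack. A letter is $+1$ if the label equals the target.
- The first move labels $k$ points.
- A later move inserts $N$ points at the selected ranks, ahead of all old points other than the top $k-N$.

Labels used to choose the targets are drawn from the cores of the sites in use. By Lemma 1, the $k$ nearest neighbors of any $x\in G$ are then the top $k$ points of one stack, at the nearest site in use. Which stack this is does not depend on the play.

## 5 Guarantees

All proofs are in the Appendix.

### 5.1 The Asymptotic Risk

Define
$$
R_{k,r}:=R^*+\mathbb E\big[(1-2q(X))\,V_{k,r}(q(X))\big].
$$

**Theorem 1.** *Fix $k$ and $r$, and let $\eta$ be continuous.*

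*(a) Every local sequence of $r$-round strategies has $\liminf\mathbb ER(\hat g)\ge R_{k,r}$. If $\eta$ is constant, then every $r$-round strategy has $\mathbb ER(\hat g)\ge R_{k,r}$.*

*(b) In the Euclidean case, some local sequence of $r$-round strategies, not depending on $\eta$, has $\mathbb ER(\hat g)\to R_{k,r}$.*

For one neighbor, no Euclidean structure is needed. We ask only that spheres have measure zero, which holds when $\mu$ is $0$-regular in the sense of Rittler and Chaudhuri.

**Theorem 2.** *Suppose that $\eta$ is continuous and that $\mu\{y:\rho(x,y)=s\}=0$ for all $x$ and $s\geq 0$. Then Algorithm 1 is almost surely well defined, and the 1-NN classifier on its sample satisfies*
$$
\lim_{n\to\infty}\mathbb ER(\hat g)=R^*+\mathbb E\big[(1-2q(X))\,q(X)^r\big].
$$
*For $r\ge2$ this limit is at most*
$$
\left(1+\frac1r\Big(\frac{r-1}{2r}\Big)^{r-1}\right)R^*,
$$
*and no $r$-round strategy guarantees a smaller factor. In particular, the optimal factor for two rounds is $9/8$.*

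### 5.2 The Value of the Game

Let $E_1,E_2,\dots$ be independent standard exponential variables. For $m\in(0,1]$, set
$$
f_r(m):=\mathbb P\big(E_1+\dots+E_r<\ln(1/m)\big)=1-m\sum_{j=0}^{r-1}\frac{(\ln(1/m))^j}{j!}.
$$
This is the probability that a Poisson variable with mean $\ln(1/m)$ is at least $r$.

**Theorem 3.** *For every fixed $r$,*
$$
\lim_{k\to\infty}\ \sup_{0\le q\le1/2}\big|V_{k,r}(q)-f_r(m_k(q))\big|=0.
$$

For example, consider a large vote that is wrong about half the time under passive sampling. With a second round, its best error probability is $(1-\ln2)/2\approx0.153$. Redrawing the whole vote would give $1/4$.

The next result is uniform in $k$ and $r$. Write
$$
\theta=\theta_{k,r}:=\frac1r+\frac1{\sqrt k}.
$$

**Theorem 4.** *For all $k$, $r$ and $q\le1/2$, we have $V_{k,r}(q)\le(30\,\theta)^r$. If $1-2q\le1/(8\sqrt k)$, then also $V_{k,r}(q)\ge(\theta/3000)^r$.*

Let $\Phi$ denote the standard normal distribution function.

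**Corollary 1.** *Let $\mathcal E_{k,r}:=\max_q(1-2q)V_{k,r}(q)$ be the worst-case value of $R_{k,r}-R^*$. There are absolute constants $c,C>0$ such that*
$$
\frac{(c\,\theta)^r}{\sqrt k}\le\mathcal E_{k,r}\le\frac{(C\theta)^r}{\sqrt k}.
$$
*Moreover, for fixed $r$, $\sqrt k\,\mathcal E_{k,r}\to\max_{\lambda\ge0}\lambda f_r(\Phi(\lambda))$ as $k\to\infty$.*

Numerically, this limit is about $0.170$ for one round and $0.027$ for two.

### 5.3 Finite Sample Guarantees under Margin

Fix $\alpha\in(0,1]$ and $\beta>0$ with $\alpha\beta\le d$. Following Minsker (2012), let $\mathcal P$ be the class of distributions with $\mathcal X\subseteq[0,1]^d$ such that:

- every dyadic cube $Q$ of positive mass has $u_1\,\mathrm{vol}(Q)\le\mu(Q)\le u_2\,\mathrm{vol}(Q)$;
- $|\eta(x)-\eta(x')|\le L\|x-x'\|^\alpha$ for all $x,x'\in\mathcal X$;
- $\mu\{|\eta-1/2|\le t\}\le C_0t^\beta$ for all $t>0$.

The first condition implies that $\mu$ has a density. We take $u_1$ small enough and $u_2,L,C_0$ large enough, and let constants depend on the parameters of the class.

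Minsker (2012, Theorem 3.1 of the arXiv version) shows that every active learner with $n$ labels has worst-case expected excess risk $\Omega(n^{-\alpha(1+\beta)/(2\alpha+d-\alpha\beta)})$ on this class. Whatever its form, a classifier with excess risk $O(\varepsilon^{1+\beta})$ therefore needs $\Omega(n_\varepsilon)$ labels, where
$$
n_\varepsilon:=\varepsilon^{-(2+d/\alpha-\beta)}.
$$
A conventional vote needs $k\gtrsim\varepsilon^{-2}$ to reach this accuracy. Define
$$
T:=\ln(1/\varepsilon),\qquad r^*:=\frac{T}{\ln(1+\min\{k,T\})}.
$$

**Theorem 5.**

*(a) For every $k$ there is a distribution in $\mathcal P$ on which, for every $r$, every $r$-round strategy has*
$$
\mathbb E\,\mu\{\hat g\ne g^*\}\ge c\,k^{-\beta/2}\Big(\frac{\theta}{3000}\Big)^r,\qquad
\mathbb ER(\hat g)-R^*\ge c\,k^{-(1+\beta)/2}\Big(\frac{\theta}{3000}\Big)^r.
$$

*(b) For all small $\varepsilon$ and all odd $k\le\varepsilon^{-2}$, there is a strategy with $O(r^*)$ rounds and $O(T^{2+\beta}n_\varepsilon)$ labels such that, uniformly over $\mathcal P$,*
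$$
\mathbb E\,\mu\{\hat g\ne g^*\}=O(\varepsilon^\beta),\qquad\mathbb ER(\hat g)-R^*=O(\varepsilon^{1+\beta}).
$$

*(c) If $k\le\varepsilon^{-2+\xi}$ for a fixed $\xi>0$, then either guarantee in (b) requires $\Omega(r^*)$ rounds, regardless of the number of labels.*

### 5.4 Discussion of Optimality

Theorem 5 settles the suggestion of Rittler and Chaudhuri for the plain vote. By (a), the term $k^{-\beta/2}$ is necessary for two rounds, and for any bounded number of rounds. By (b), it is not necessary in general, and removing it costs only logarithmic factors over the minimax label complexity. For 1-NN the number of rounds needed is $\Theta(\log(1/\varepsilon))$. Raising $k$ all the way to $\varepsilon^{-2+\xi}$ saves only a factor of $\log\log(1/\varepsilon)$.

Our upper bounds have limitations. They sample from very small regions, and we do not bound the number of unlabeled draws this takes. Theorem 2 is asymptotic and gives no bound on the number of labels. The strategy in Theorem 5(b) uses the parameters of the class. None of this affects the lower bounds.

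## 6 Conclusion

Active sampling can reduce the noise in a nearest neighbor vote as well as its radius, and the number of rounds determines by how much. We have found the exact asymptotic trade-off between rounds and votes, and the number of rounds a small vote needs to be minimax optimal up to logarithmic factors.

Two questions remain. We do not know whether $R_{k,r}$ is attainable for $k\ge3$ in general metric spaces, where the learner may be unable to control the order of the voters. It would also be interesting to know how the trade-off changes when the unlabeled pool has limited size.

---

## Appendix A: Additional Notation for Proofs

We write $\Delta=1-2q$ for the mean of a fresh letter, and $\sigma=k^{-1/2}$. The sum of the first $i$ letters of a word is $S_i$. The sum of the first $j$ fresh letters of a move is $F_j$. To *refill* a prefix is to keep it and draw all later letters afresh.

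We set $\omega_s(x)=\sup_{y\in B^o(x,s)}|\eta(y)-\eta(x)|$. For continuous $\eta$, this tends to $0$ pointwise as $s\to0$.

## Appendix B: Theorem Proofs

### B.1 From Sampling to the Game

**Lemma 2.**

1. *Suppose that, given the past, the fresh letters of each move are independent, with possibly different probabilities of being $-1$. If these probabilities are all at least $q$, every policy loses with probability at least $V_{k,r}(q)$. If they are all at most $q$, the optimal policy for $q$ loses with probability at most $V_{k,r}(q)$. This policy can be taken to start with $N=k$.*
2. *Changing each probability by at most $\delta$ changes the loss probability of a given policy by at most $rk\delta$. The function $V_{k,r}$ is nondecreasing and $rk$-Lipschitz.*
3. *$V_{1,r}(q)=q^r$, and $V_{k,r}(q)\le(1-m_k(q))^r\le\min\{2^{-r},e^{-rk\Delta^2/2}\}$.*

*Proof.* Let $v_0(w)$ be the indicator that $w$ loses. Let $v_t(w)$ be the minimum over moves of $\mathbb Ev_{t-1}(w')$, where $w'$ is the next word under noise $q$. By the optimal policy we mean one that always plays a minimizing move.

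For a fixed move, $w'$ is a coordinatewise nondecreasing function of $w$ and of the fresh letters. By induction, each $v_t$ is nonincreasing in every letter. Raising the probabilities of $-1$ can therefore only raise $\mathbb Ev_{t-1}(w')$.

Let $w^t$ be the word after $t$ moves. It follows that $v_{r-t}(w^t)$ is a submartingale in the first situation of part 1, and a supermartingale in the second. Monotonicity also shows that $N=k$ is optimal from the all-negative word. This proves part 1 and the monotonicity of $V_{k,r}$.

The rest of part 2 follows by coupling the at most $rk$ fresh letters. For $k=1$, we have $v_t(+1)=0$ and $v_t(-1)=qv_{t-1}(-1)$. The last bound follows by redrawing the whole word until it wins, using $m_k(q)\ge1/2$ and Hoeffding's inequality. ∎

**Lemma 3.** *Let $x\in\mathcal X$, and let $B$ be a ball centered at $x$ or the whole space. Suppose that a label at any point of $B$ differs from $g^*(x)$ with probability at least $q$, where $q\le1/2$. Then every $r$-round strategy satisfies*
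$$
\mathbb P(\hat g(x)\ne g^*(x))\ge V_{k,r}(q)-\mathbb P(X_{(k)}(x)\notin B).
$$

*Proof.* After each round, list the labeled points of $B$ in nearest neighbor order from $x$. Write $+1$ for a label equal to $g^*(x)$ and $-1$ otherwise. Pad the list with $-1$'s and keep its first $k$ letters.

Initially this word is all negative. The locations and priorities of the points in a round determine a move of the game before their labels are drawn. Given these locations and the past, the fresh letters are independent, and each is $-1$ with probability at least $q$.

By Lemma 2, the final word loses with probability at least $V_{k,r}(q)$. If $X_{(k)}(x)\in B$, that word is the vote at $x$. ∎

**Proof of Theorem 1(a).** Apply Lemma 3 with $B=B^o(x,s)$ and noise $\max\{q(x)-\omega_s(x),0\}$. By the Lipschitz bound,
$$
\mathbb P(\hat g(x)\ne g^*(x))\ge V_{k,r}(q(x))-rk\,\omega_s(x)-\mathbb P\big(\rho(x,X_{(k)}(x))\ge s\big).
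$$
Insert this in (1), take the lower limit along the sequence, and let $s\to0$. For constant $\eta$, take $B=\mathcal X$ instead. ∎

### B.2 From the Game to Sampling

**Proof of Lemma 1.** A subset of a line has at most countably many isolated points. By Fubini's theorem, the points of $\mathcal X$ that are not sites form a Lebesgue null set.

Choose a compact set $G$ of mass at least $1-\delta$ that avoids the bisectors of all pairs in $\mathcal C$ and the hyperplanes $\{x_1=c_1\}$, $c\in\mathcal C$. By compactness there is $s\in(0,\delta/2)$ with the following property. For every $x\in G$, distances to distinct sites differ by more than $4s$, and $|x_1-c_1|>s$ for all $c\in\mathcal C$.

For each $c$, choose $-s<t_{-M}<\dots<t_M<s$ with $c+t_je_1\in\mathcal X$. For $x\in G$, the distance $\|x-c-t_je_1\|$ is strictly monotone in $j$. By compactness, its consecutive differences are bounded away from zero on $G$.

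Let $A_{c,j}$ be a sufficiently small ball around $c+t_je_1$, of radius less than $s$. It has positive mass because its center is in the support, and it lies in $B(c,2s)$. Both claims follow. ∎

**Proof of Theorem 1(b).** Fix a sequence of sites dense in $\mathcal X$. The $n$th strategy uses the first $n$ of them, with the regions and the set $G_n$ given by Lemma 1 for $\delta=1/n$.

In round one it draws $n$ labels from each core, with mean $\hat\eta_c$. In the same round it makes the first move in every stack, which does not depend on the target or the noise level. It then continues Algorithm 2 with target $\mathbf 1\{\hat\eta_c\ge1/2\}$ and noise level $\hat q_c=\min\{\hat\eta_c,1-\hat\eta_c\}$. This sequence of strategies is local.

Fix $x$ with $\eta(x)\ne1/2$, and let $c$ be its nearest site in use. As $n\to\infty$, we have $c\to x$ and $\hat\eta_c\to\eta(x)$ in probability. So, for any $s>0$, the following hold with probability tending to one:

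- the target of $c$ is $g^*(x)$;
- $|\hat q_c-q(x)|\le s$;
- each letter drawn at $c$ is $-1$ with probability within $s$ of $\hat q_c$.

Condition on core labels for which these hold. By Lemma 2, each stack of $c$ loses with probability at most $V_{k,r}(q(x))+2rks$. Hence
$$
\limsup_n\ \mathbf 1\{x\in G_n\}\,\mathbb P(\hat g(x)\ne g^*(x))\le V_{k,r}(q(x)).
$$
Since $\mu(G_n)\to1$, (1) and the reverse Fatou lemma give $\limsup\mathbb ER(\hat g)\le R_{k,r}$. Part (a) gives the matching lower bound. ∎

### B.3 One Neighbor in a Metric Space

The following fact takes the place of Euclidean geometry.

**Lemma 4.** *Suppose spheres are $\mu$-null, and fix $x$. For $\mu$-almost every $w$,*
$$
\mu\big(B(w,\delta)\cap B^o(x,\rho(x,w))\big)>0\quad\text{for all }\delta>0.\tag{2}
$$

*Proof.* Fix a countable base of nonempty open sets. For each $U$ in the base, let $t_U$ be the essential infimum of $\rho(x,\cdot)$ on $U$. The set $U\cap B(x,t_U)$ is null, by the definition of $t_U$ and because spheres are null.

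Suppose (2) fails at $w$ for some $\delta$. Choose a basic set $U$ with $w\in U\subseteq B(w,\delta)$. Then $t_U\ge\rho(x,w)$, so $w$ lies in one of these countably many null sets. ∎

**Proof of Theorem 2.** *The algorithm is well defined.* Call a finite sample *generic* if, for almost every $x$, its distances to $x$ are distinct and each of its points satisfies (2). By Lemma 4 and Fubini's theorem, $\mu^{\otimes N}$-almost every sample of size $N$ is generic.

Given the past, each batch has a law that is absolutely continuous with respect to a power of $\mu$. So the sample is almost surely generic after every round. Distinct distances give a valid $\delta$. Property (2) and dominated convergence then give a valid $m$.

*The nearest neighbor of a test point.* Let $X\sim\mu$ be independent of the algorithm, and let $w_t$ be its nearest neighbor after round $t$. With probability at least $1-2r/n$, neither of the exceptional events in the choices of $\delta$ and $m$ occurs in any round. We work on this event.

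Consider a new point $u$ of round $t$ that lies within $\delta$ of some $w\in H$ with $w\ne w_{t-1}$. Then
$$
\rho(X,u)\ge\rho(X,w)-\delta>\rho(X,w_{t-1}).
$$
Thus, if $w_{t-1}\notin H$, then $w_t=w_{t-1}$. If $w_{t-1}\in H$, then $w_t$ is new, and $w_{t-1}$ is the only point of $H$ within $\delta$ of it. In both cases $w_t$ has the same target as $w_{t-1}$.

It follows that, if the target of $w_1$ is $g^*(X)$, an error at $X$ requires every $w_t$ to be new in round $t$ and to have a label different from $g^*(X)$.

*The probability of an error.* Condition on $X=x$ with $\eta(x)\ne1/2$. Let $s_n$ be the distance from $x$ to its $\lceil\sqrt n\rceil$th nearest first-round point, so that $s_n\to0$ in probability. The points that determine the target of $w_1$ lie within $3s_n$ of $x$. By continuity and Hoeffding's inequality, this target is $g^*(x)$ with probability tending to one.

Also, $\rho(x,w_t)\le s_n$ for all $t$. Fix $s>0$ and condition round by round on the locations. The probability that every $w_t$ is new, lies in $B^o(x,s)$ and is wrongly labeled is at most $(q(x)+\omega_s(x))^r$.

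Insert these bounds in (1), let $n\to\infty$, and then let $s\to0$. This gives $\limsup\mathbb ER(\hat g)\le R_{1,r}$. Theorem 1(a) gives the reverse inequality.

*The constant.* We have $R^*=\mathbb Eq(X)$. The function $(1-2q)q^{r-1}$ is maximized at $q=(r-1)/(2r)$, where it equals $\frac1r(\frac{r-1}{2r})^{r-1}$. For sharpness, apply Theorem 1(a) with $\eta$ identically equal to this $q$. ∎

### B.4 The Poisson Limit

The *outlook* of a prefix is the probability that refilling it gives a winning word. Its *room* is $k$ minus its length. The upper bound comes from repeatedly refilling a prefix with nearly the best outlook.

**Lemma 5.** *For each $r\ge1$ there is a nonincreasing function $e_r(N)\to0$ with the following property. Let $q\in[1/4,1/2]$, and suppose the current word has a prefix with outlook $m\ge1/2$ and room $N$. Then some policy loses after $r$ further moves with probability at most $f_r(m)+e_r(N)$.*

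*Proof.* For $r=1$, refill the prefix and use $f_1(m)=1-m$. For $r>1$ we use induction, and we may assume that $N$ is large.

Refill the prefix, and let $M_j$ be the outlook of the prefix extended by the first $j$ fresh letters. This is a martingale with $M_0=m$. Put $J=\lfloor N^{1/3}\rfloor$.

The point probabilities of $\mathrm{Bin}(n,q)$ are $O(n^{-1/2})$, uniformly for $q\in[1/4,1/2]$. So the increments of $M$ up to time $N-J$ are $O(J^{-1/2})$. Also, $\mathbb P(M_{N-J}\notin\{0,1\})=O(J/\sqrt N)$, since only $O(J)$ values of $F_{N-J}$ leave the outcome undecided. Let $\tau=O(N^{-1/6})$ bound both quantities.

Set $m'=\max_{j\le N-J}M_j$. For $t\in[m,1]$, stop $M$ when it is first at least $t$, or at time $N-J$. Optional stopping gives $m\le(t+\tau)\mathbb P(m'\ge t)+\tau$, and so
$$
\mathbb P(m'<t)\le1-m/t+4\tau.
$$
By its definition, $f_r$ satisfies
$$
f_r(m)=\mathbb Ef_{r-1}\big(\min\{1,me^{E_1}\}\big)=\int_m^1(1-m/t)\,|f_{r-1}'(t)|\,dt.
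$$
Therefore
$$
\mathbb Ef_{r-1}(m')=\int_m^1\mathbb P(m'<t)\,|f'_{r-1}(t)|\,dt\le f_r(m)+4\tau.
$$
The new word has a prefix with outlook $m'\ge 1/2$ and room at least $J$. By induction, we can lose with probability at most $f_r(m)+4\tau+e_{r-1}(J)$. ∎

For the lower bound we must show that interleaving gives no asymptotic advantage.

**Lemma 6.** *If $k\to\infty$ and $\sqrt k\,\Delta\to\lambda\in[0,\infty)$, then $\liminf V_{k,r}(q)\ge f_r(\Phi(\lambda))$.*

*Proof.* Fix $\delta>0$ and an optimal policy.

*A coupling.* There is a constant $J\geq 0$ such that, for all sufficiently small $\Delta$ and every $N\ge1$, the fresh letters can be coupled with a standard Brownian motion $W$ on $[0,1]$ so that
$$
F_j-\Delta j\le\sqrt N\,(W_{j/N}+\delta)+J\qquad(0\le j\le N)\tag{3}
$$
with probability at least $1-\delta$. For $N$ above some $N_0$, this follows from Donsker's theorem for triangular arrays and Strassen's coupling characterization of the Prokhorov distance. For $N\le N_0$, it holds under any coupling once $J$ is large.

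Use this coupling at every move, taking an independent $W$ when $N=0$. The Brownian motion $W^t$ of move $t$ is then independent of the earlier moves. Define $z_0=\lambda+\delta$ and
$$
z_t=\sup_{0\le s<1}\frac{z_{t-1}+\delta+W^t_s}{\sqrt{1-s}}\ \in[z_{t-1},\infty].
$$

*A barrier.* For finite $z\ge0$, call a word *$(z,K)$-bounded* if
$$
S_i+\Delta(k-i)\le z\sqrt{k-i}-K\qquad(0\le i\le k).
$$
Such a word loses if $K>0$. For large $k$, the initial word is $(z_0,rJ+1)$-bounded. Indeed, $\Delta(k-i)\le(\lambda+\delta/2)\sqrt{k-i}$, and $i+\frac\delta2\sqrt{k-i}\to\infty$ uniformly in $i$.

Write $z=z_{t-1}$ and $z'=z_t$. Suppose that the word before move $t$ is $(z,K)$-bounded, that (3) holds, and that $z'<\infty$. We claim that the new word is $(z',K-J)$-bounded. This is clear if $N=0$.

Otherwise, any prefix of the new word consists of the first $i\le k-N$ old letters and the first $j\le N$ fresh letters. Since $z'\ge z\ge0$, the function $u\mapsto z'\sqrt{u-j}-z\sqrt u$ is nondecreasing on $[j,\infty)$. Using the definition of $z'$ (and continuity of $W$ when $j=N$), we get
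$$
\sqrt N(W^t_{j/N}+\delta)\le z'\sqrt{N-j}-z\sqrt N\le z'\sqrt{k-i-j}-z\sqrt{k-i}.
$$
Combining this with (3) and the bound on the old word gives
$$
S_i+F_j+\Delta(k-i-j)\le z'\sqrt{k-i-j}-(K-J).
$$
This proves the claim. Hence, for large $k$, the policy loses with probability at least $\mathbb P(z_r<\infty)-r\delta$.

*The law of $z_r$.* For real $y$, the process $\Phi\big((y+W_s)/\sqrt{1-s}\big)$ is a continuous martingale that starts at $\Phi(y)$ and ends in $\{0,1\}$. By optional stopping, its supremum is at least $u\in[\Phi(y),1]$ with probability $\Phi(y)/u$. This is Doob's maximal identity. So the chain $\ln\Phi(z_t)$ has the law of the recursion
$$
\ln\Phi(z_t)=\min\{0,\ \ln\Phi(z_{t-1}+\delta)+E_t\}.
$$
As $\ln\Phi$ is 1-Lipschitz on $[0,\infty)$,
$$
\mathbb P(z_r<\infty)\ge\mathbb P\big(E_1+\dots+E_r<-\ln\Phi(\lambda)-(r+1)\delta\big).
$$
Letting $\delta\to0$ finishes the proof. ∎

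**Proof of Theorem 3.** It suffices to consider sequences $(k,q)$ with $k\to\infty$ and $\sqrt k\Delta\to\lambda\in[0,\infty]$. If $\lambda=\infty$, both $V_{k,r}(q)$ and $f_r(m_k(q))$ tend to zero, by Lemma 2.

Otherwise, $m_k(q)\to\Phi(\lambda)$ by the central limit theorem. Lemma 6 gives the lower bound. Lemma 5 gives the upper bound when applied to the empty prefix, which has outlook $m_k(q)$ and room $k$. ∎

### B.5 Bounds Uniform in $k$ and $r$

**Proof of the lower bound in Theorem 4.** Put $\gamma=\sigma/8$, so that $\Delta\le\gamma$. Give each move its own independent infinite tape of letters, and let it fill its selected positions, in order, from the start of that tape. Call a tape *bad* if its partial sums satisfy
$$
Y_j:=F_j+\gamma j<\gamma k/r\qquad(0\le j\le k).
$$

Moves preserve order and delete letters only from the end of the word. So the final word consists of $i_0$ initial letters and the first $i_t$ letters of tape $t$, for $1\le t\le r$, where $i_0+\dots+i_r=k$. If all $r$ tapes are bad, its sum is less than
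$$
\gamma k-\gamma(k-i_0)-i_0\le0,
$$
whatever the policy. It remains to show that a tape is bad with probability at least $\theta/3000$.

The process $e^{-\sigma Y_j}$ is a submartingale. Indeed, since $\sinh\sigma\le1.2\,\sigma$ for $\sigma\le1$,
$$
e^{-\sigma\gamma}(\cosh\sigma-\Delta\sinh\sigma)\ge(1-\sigma^2/8)(1+0.35\,\sigma^2)\ge1.
$$

With probability $q\ge7/16$, the first letter is $-1$, and then $Y_1\le-7/8$. From there, run $Y$ until it leaves the interval $(-3\sqrt k,\ \gamma k/r)$. Let $\pi$ be the probability that it leaves at the bottom. At the bottom $e^{-\sigma Y}\le e^4$, and at the top $e^{-\sigma Y}\le e^{-1/(8r)}\le1-1/(16r)$. Optional stopping gives
$$
1+\frac{7\sigma}{8}\le\pi e^4+1-\frac1{16r},
$$
so $\pi\ge\theta/(16e^4)$.

During the next $k$ steps, the drift of $Y$ adds at most $2\gamma k=\sqrt k/4$. By Kolmogorov's inequality, the centered increments sum to less than $2\sqrt k$ throughout these steps with probability at least $3/4$. In that case $Y$ stays negative. The tape is therefore bad with probability at least
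$$
\frac7{16}\cdot\frac{\theta}{16e^4}\cdot\frac34\ge\frac{\theta}{3000}.\qquad∎
$$

**Proof of the upper bound in Theorem 4.** By monotonicity we may take $q=1/2$. Give the prefix of length $i$ the *score* $S_i-\sigma i/2$. Our policy keeps a winning word, and otherwise refills a prefix of maximal score.

Consider one such refill, with room $N$. Let $D\ge0$ and $D'\ge D$ be the maximal scores before and after it. Let $\mathcal L$ be the event that the new word loses. We claim that for all $x\ge0$,
$$
\mathbb P(\mathcal L,\ D'\le D+x)\le11\big(e^{-\sigma D}-e^{-\sigma(D+x)}+\sigma\big).\tag{4}
$$

Let $Y_j=x+1-(F_j-\sigma j/2)$, stopped when it first falls below $1$. Its steps are at least $-1$, so it stays nonnegative. On the event in (4), it is not stopped, and the whole word has score less than $-\sqrt k/2$. On that event, then,
$$
Y_N\ge x+1+D+\sqrt k/2.
$$

Let $\varphi(y)=e^{\sigma y}-e^{-5\sigma y}$, which is nonnegative and increasing for $y\ge0$. In expectation, an unstopped step multiplies its two exponentials by
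$$
a_+=e^{\sigma^2/2}\cosh\sigma\qquad\text{and}\qquad a_-=e^{-5\sigma^2/2}\cosh5\sigma,
$$
respectively. We have $1\le a_+\le e^{\sigma^2}$. We also have $a_-\ge a_+$, because for $\sigma\le1$,
$$
\ln\cosh5\sigma-\ln\cosh\sigma\ge4\sigma\tanh\sigma\ge3\sigma^2.
$$
Hence $\mathbb E\varphi(Y_N)\le a_+^N\varphi(x+1)\le e\,\varphi(x+1)$. By Markov's inequality, the probability in (4) is at most
$$
\frac{e\,\varphi(x+1)}{\varphi(x+1+D+\sqrt k/2)}
\le\frac{e^{1/2}}{1-e^{-3}}\,e^{-\sigma D}\big(1-e^{-6\sigma(x+1)}\big)
\le11\,e^{-\sigma D}\big(1-e^{-\sigma(x+1)}\big).
$$
This implies (4).

Now put $Z=e^{-\sigma D}-e^{-\sigma D'}\ge0$. By (4), $\mathbb P(\mathcal L,Z\le y)\le11(y+\sigma)$ for all $y\ge0$; the case $y\ge e^{-\sigma D}$ follows by letting $x\to\infty$. Therefore, conditionally on the past,
$$
\mathbb E[\mathbf 1_{\mathcal L}\,e^{-rZ}]=\int_0^\infty re^{-ry}\,\mathbb P(\mathcal L,Z\le y)\,dy\le11\,\theta.
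$$

The policy loses only if all $r$ refills lose. Their decrements $Z$ telescope to a sum of at most $1$. Multiplying the conditional bounds gives $e^{-r}V_{k,r}(1/2)\le(11\theta)^r$, and $11e<30$. ∎

**Proof of Corollary 1.** For the lower bound, take $\Delta=1/(8\sqrt k)$ in Theorem 4.

For the upper bound, put $\lambda=\sqrt k\Delta$. If $\lambda\le r$, then $\lambda V_{k,r}(q)\le r(30\theta)^r$. If $\lambda>r$, then Lemma 2 gives
$$
\lambda V_{k,r}(q)\le\lambda e^{-r\lambda^2/2}\le re^{-r^3/2}\le r\theta^r.
$$
Now use $r\le2^r$.

The limit follows from Theorem 3 and the central limit theorem on bounded ranges of $\lambda$. The bound $\lambda e^{-r\lambda^2/2}$ controls large $\lambda$. ∎

### B.6 Rates under Margin

**Proof of Theorem 5(a).** We construct a distribution in which no point, near or far, is a reliable source of the label $0$.

Let $a=\min\{L,1\}/4$ and $t_0=a/(8\sqrt k)$. Let $h$ be the largest power of two with $h\le\frac14k^{-\beta/(2d)}$. Since $\alpha\beta\le d$ and $\alpha\le1$, we have $t_0\le ah^\alpha$. Let $\mu$ be uniform on the union of
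$$
Q_0=[0,h]^d\qquad\text{and}\qquad U=\{x\in[0,1]^d:\|x\|_\infty\ge2h\}.
$$
Set $\eta=1/2-t_0$ on $Q_0$, and $\eta(x)=1/2+a\|x\|_\infty^\alpha$ on $U$. We check that this distribution lies in $\mathcal P$.

- *Dyadic cubes.* The density on the support lies in $[1,2]$. The support fills at least a $2^{-d}$ fraction of each dyadic cube of positive mass.
- *Smoothness.* The Hölder bound is clear within each of the two pieces. For $x\in Q_0$ and $y\in U$, we have $\|x-y\|\ge\|y\|_\infty/2$. Hence $|\eta(x)-\eta(y)|\le2a\|y\|_\infty^\alpha\le L\|x-y\|^\alpha$.
- *Margin.* The set $U$ contributes at most $2\min\{1,(t/a)^{d/\alpha}\}\le2(t/a)^\beta$ to $\mu\{|\eta-1/2|\le t\}$. The cube $Q_0$ contributes only when $t\ge t_0$, and then at most $2k^{-\beta/2}\le2(8t/a)^\beta$.

On $Q_0$ the Bayes label is $0$, while every label in $\mathcal X$ equals $1$ with probability at least $1/2-t_0$. Since $2t_0\le1/(8\sqrt k)$, Lemma 3 with $B=\mathcal X$ and Theorem 4 give
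$$
\mathbb P(\hat g(x)\ne g^*(x))\ge(\theta/3000)^r\qquad\text{for all }x\in Q_0.
$$
Finally, $\mu(Q_0)\ge8^{-d}k^{-\beta/2}$, and $1-2q=2t_0$ on $Q_0$. Both bounds follow. ∎

**Proof of Theorem 5(c).** By (a), either guarantee forces
$$
(\theta/3000)^r=O\big((\varepsilon\sqrt k)^\beta\big)=O(\varepsilon^{\xi\beta/2}).
$$
Since $1/\theta\le\min\{r,\sqrt k\}$, this gives $r\ln(3000\min\{r,\sqrt k\})=\Omega(T)$. If $r\ge T$, then $r=\Omega(r^*)$ already. Otherwise $\min\{r,\sqrt k\}\le\min\{k,T\}$, and again $r=\Omega(r^*)$. ∎

**Proof of Theorem 5(b).** The strategy first learns targets by dyadic refinement, using only labels from cores. It then runs Algorithm 2.

*The number of moves.* Let $\Lambda=\min\{k,T\}$.

- If $\Lambda\le60^4$, take $r=\lceil(1+\beta)T/\ln2\rceil$ and use $V_{k,r}\le2^{-r}$.
- Otherwise, take $r=\lceil4(1+\beta)T/\ln\Lambda\rceil$. Then $r\ge\sqrt\Lambda$, so $30\theta\le60/\sqrt\Lambda\le\Lambda^{-1/4}$, and we use Theorem 4.

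In both cases,
$$
r=O(r^*)\qquad\text{and}\qquad V_{k,r}(1/2)\le\varepsilon^{1+\beta}.\tag{5}
$$

*The strategy.* Let $J=\lceil T/\ln T\rceil=O(r^*)$, and put $\varepsilon_j=\varepsilon^{j/J}$ for $0\le j\le J$. Then $\varepsilon_{j-1}/\varepsilon_j\le T$. For $1\le j\le J$, let $h_j\le1$ be the largest power of two with $L(\sqrt d\,h_j)^\alpha\le\varepsilon_j$. The *cubes of level $j$* are the dyadic cubes of side $h_j$ and positive mass.

Choose a distinct site in each cube of each level, avoiding all boundaries of dyadic cubes. Apply Lemma 1 to these sites. Take $\delta$ so small that $\mu(G)\ge1-\varepsilon^{1+\beta}$ and $L\delta^\alpha\le\varepsilon$.

All cubes of level 1 are *active*. In round $j\le J$, for each active cube $Q$ of level $j$, draw $\lceil C_1T\varepsilon^{-2}\rceil$ labels from the core of its site. Let $\hat\eta_Q$ be their mean.

- If $j<J$ and $|\hat\eta_Q-1/2|\le6\varepsilon_j$, then $Q$ is *split*, and its subcubes of level $j+1$ become active.
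- Otherwise $Q$ is a *leaf*, with label $\mathbf 1\{\hat\eta_Q\ge1/2\}$.

The leaves partition $\mathcal X$ up to a null set, and each site lies in exactly one leaf. The sites in use are those of all cubes that were ever active. Give each the label of the leaf containing it as its target, and run Algorithm 2 for $r$ rounds with noise level $1/2$. The total number of rounds is $J+r=O(r^*)$.

*A good event.* There are $O(J\varepsilon^{-d/\alpha})$ cubes in all. Take $C_1$ large. By Hoeffding's inequality, with probability at least $1-\varepsilon^{1+\beta}$, every computed $\hat\eta_Q$ is within $\varepsilon$ of its conditional mean.

On this event, $|\hat\eta_Q-\eta(x)|\le3\varepsilon_j$ for every active cube $Q$ of level $j$ and every $x\in Q\cap\mathcal X$. This has three consequences.

1. On a split cube of level $j$, $|\eta-1/2|\le9\varepsilon_j$.
2. On a leaf of level $j<J$, $|\eta-1/2|>3\varepsilon_j$.
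3. The label of any leaf agrees with $g^*$ at each of its points with $|\eta-1/2|>3\varepsilon$.

*The number of labels.* By consequence 1, the margin condition and the lower bound on the mass of a cube, the number of active cubes of level $j$ is
$$
O\big(\varepsilon_{j-1}^\beta\,\varepsilon_j^{-d/\alpha}\big)=O\big(T^\beta\varepsilon^{\beta-d/\alpha}\big).
$$
Here we used $\beta\le d/\alpha$. Each active cube costs $O(T\varepsilon^{-2})$ labels in its core and at most $2rk=O(T\varepsilon^{-2})$ labels in its stacks. Summing over the levels gives $O(T^{2+\beta}n_\varepsilon)$. We halt the strategy if it would exceed this budget, which does not happen on the good event.

*The error.* Condition on the first $J$ rounds, and suppose the good event holds. Let $x\in G$ lie in a leaf of level $j$, with $s:=|\eta(x)-1/2|>6\varepsilon$. Then $s>3\varepsilon_j$: this is consequence 2 if $j<J$, and is immediate if $j=J$.

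Let $c$ be the site in use nearest to $x$. The site of the leaf containing $x$ is in use, so $\|x-c\|\le\sqrt d\,h_j$. Hence $|\eta(c)-\eta(x)|\le\varepsilon_j<s/3$. It follows that $g^*(c)=g^*(x)$ and $|\eta(c)-1/2|>4\varepsilon$.

By consequence 3, the target of $c$ is $g^*(x)$. Since $L\delta^\alpha\le\varepsilon$, every letter drawn in a stack of $c$ is $-1$ with probability at most $1/2$. By Lemma 2 and (5), the vote at $x$ is wrong with probability at most $\varepsilon^{1+\beta}$.

Adding the contributions of the complement of $G$, the failure of the good event, and the set $\{|\eta-1/2|\le6\varepsilon\}$, we obtain
$$
\mathbb E\,\mu\{\hat g\ne g^*\}\le C_0(6\varepsilon)^\beta+3\varepsilon^{1+\beta},\qquad
\mathbb ER(\hat g)-R^*\le12\,\varepsilon\,C_0(6\varepsilon)^\beta+3\varepsilon^{1+\beta}.\qquad∎
$$
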